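# 0 Node-Lifting Does Not Preserve Facets of the TSP Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

*0 node-lifting* extends an inequality for the symmetric traveling salesman problem to a larger graph by copying nodes. Whether it always turns a simple facet-defining inequality into a facet-defining one is a question going back to Naddef and Rinaldi. We show that it does not. For every $d\ge1$ we construct a nontrivial simple facet-defining inequality, with coefficients in $\{1,2,3,4\}$, for which adding one copy of a certain node gives a face $d$ dimensions short of a facet. We determine the dimension of every 0 node-lifting of every nontrivial facet, and we prove that it is NP-complete to decide whether a given facet survives the operation.

We also answer a question of Carr. There is a facet on 13 nodes which is a simultaneous triangular lifting of a facet on 10 nodes, but is not a sequential lifting of it.

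Key words: traveling salesman problem, polytope, facet, node lifting, NP-completeness.

## 1 Introduction

Let $K_n=(V,E)$ be a complete graph. We call its Hamilton cycles *tours* and identify them with their incidence vectors in $\mathbf R^E$. The symmetric *traveling salesman problem* (TSP) is to minimize a linear function over the convex hull $\mathrm{STSP}(n)$ of the tours.

For $S\subset V$, let $\delta(S)$ denote both the set of edges with exactly one end in $S$ and its incidence vector. The affine hull of $\mathrm{STSP}(n)$ is given by the $n$ independent equations

$$x(\delta(v))=2\qquad\text{for all }v\in V; \tag{1}$$

see [4]. We call the vectors $\delta(v)$ *degree vectors*.

A tour is *tight* for a valid inequality $hx\ge h_0$ if it satisfies it with equality. Suppose that some but not all tours are tight. Then the inequality defines a *facet* exactly when every vector $g$ for which $gx$ is constant on the tight tours is a linear combination of $h$ and the degree vectors. A facet is *nontrivial* if it is not defined by a bound $x_e\ge0$. Equivalently, every edge lies in some tight tour.

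Facets on many nodes are usually obtained from facets on few nodes. The basic tool is the *0 node-lifting* of Naddef and Rinaldi [7], which replaces a node by several copies of itself. Carr [2] uses it to organize TSP inequalities into classes, each generated by a *simple* inequality. He then shows that each such class lies in a larger one which can be separated in polynomial time.

It is natural to expect that every member of a class generated by a facet is again a facet. Grötschel and Padberg [4] proved this for combs. Naddef and Rinaldi [7] and Queyranne and Wang [11] gave general sufficient conditions. For the asymmetric TSP, Balas and Fischetti [1] proved that copying nodes preserves all regular facets. Carr [2] records that no simple facet of the symmetric TSP had been seen to fail, and hopes that none does. To our knowledge the question has remained open. The closest negative result is that of Oswald, Reinelt and Theis [8], who found facets of the graphical relaxation, in tight triangular form, that are not facets of $\mathrm{STSP}(n)$.

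In this paper we settle the question. Section 2 gives the exact dimension of a 0 node-lifting of a nontrivial facet. Sections 3 to 5 construct simple facets that lose any prescribed number of dimensions when one node is copied once (Theorem 8). The same construction shows that recognizing which facets survive is NP-complete (Theorem 9). Thus, unless P = NP, the known sufficient conditions cannot be completed to a characterization that is checkable in polynomial time.

Carr also asks whether lifting several nodes simultaneously ever gives more than lifting them one at a time. Section 6 shows that it does, even for facets.

## 2 0 Node-Lifting

An inequality $hx\ge h_0$ is in *tight triangular* (TT) form if

$$h_{pq}\le h_{pv}+h_{vq}\qquad\text{for all distinct }p,v,q\in V, \tag{2}$$

and for every $v$ there are $p,q$ for which (2) holds with equality. Every facet can be written in this form [7]. The inequality is *simple* if none of its coefficients is 0.

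Let $hx\ge h_0$ be valid and in TT form. Replace each node $v$ by a set $C_v$ of $m_v\ge1$ nodes, and let $n^*=\sum_v m_v$. For $p\in C_v$ and $q\in C_w$, put $h^*_{pq}=h_{vw}$ if $v\ne w$, and $h^*_{pq}=0$ if $v=w$. The inequality $h^*x\ge h_0$ is a *0 node-lifting* of $hx\ge h_0$. It is valid because, by (2), skipping surplus copies does not increase the cost of a tour. If $m_u=2$ and all other $m_v$ are 1, we say that $u$ is *doubled*.

The *neighbor graph* $\Gamma_v$ has node set $V\setminus\{v\}$. It has an edge $ab$ whenever some tight tour contains the path $a\,v\,b$. Let $\kappa_v$ be its number of components.

Connectivity conditions of this kind, and the fact that adding two or more copies does no harm, go back to [7] and [11]. We need an exact statement, and give its full proof.

**Theorem 1** *Let $hx\ge h_0$ be in TT form and define a nontrivial facet of $\mathrm{STSP}(n)$, $n\ge4$. Then the face defined by $h^*x\ge h_0$ has dimension*

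$$\dim \mathrm{STSP}(n^*)-1-\sum_{v:\,m_v=2}(\kappa_v-1).$$

*Proof:* Let $\mathcal E$ be the space of vectors that are constant on the tight tours of $h^*$. If $C_v=\{p,p'\}$ and $A$ is a component of $\Gamma_v$, consider the equation

$$\sum_{a\in A}\ \sum_{q\in C_a}(x_{pq}-x_{p'q})=0. \tag{3}$$

We first show that every tight tour satisfies (3). Suppose a tight tour contains $q\,p\,q'$ or $q\,p\,p'\,q'$, where $q\in C_a$, $q'\in C_b$ and $a,b\ne v$. If $a\ne b$, skipping surplus copies gives a tight tour of $h$ containing $a\,v\,b$. So $a$ and $b$ lie in the same component. This proves (3) when $p$ and $p'$ are consecutive.

Otherwise the tour has the form $q\,p\,q'\cdots s\,p'\,s'\cdots$. Reversing the part $q'\cdots s$ gives a tight tour containing $q\,p\,s$. Hence $q,q',s,s'$ all come from one component, and (3) holds again.

We next show that $\mathcal E$ is spanned by $h^*$, the degree vectors and the left sides of (3). Let $g\in\mathcal E$. A *block tour* is obtained from a tight tour of $h$ by replacing each $v$ by a path through $C_v$ in any order. Block tours are tight.

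Take a tight tour through the edge $vw$, and vary the orders of $C_v$ and $C_w$ independently. Only the edge joining these two blocks depends on both orders. Therefore

$$g_{pq}=\bar g_{vw}+\alpha_w(p)+\alpha_v(q)\qquad(p\in C_v,\ q\in C_w),$$

where we may take $\alpha_w$ to sum to zero on $C_v$, and $\alpha_v$ to sum to zero on $C_w$.

Fix $v$ with $m=m_v\ge2$. For each edge $ab$ of $\Gamma_v$, the quantity

$$\alpha_a(p_1)+g_{p_1p_2}+\dots+g_{p_{m-1}p_m}+\alpha_b(p_m) \tag{4}$$

does not depend on the order $p_1,\dots,p_m$ of $C_v$. Reversing the order shows that $\alpha_a-\alpha_b$ is constant on $C_v$, hence zero. So on $C_v$ the function $\alpha_a$ depends only on the component of $a$.

If $m=2$, we make all these functions zero by subtracting multiples of (3) from $g$. If $m\ge3$, compare (4) for two components, containing $a$ and $a'$. The function $\beta=\alpha_a-\alpha_{a'}$ has the same sum $\beta(p)+\beta(q)$ on all pairs of distinct nodes of $C_v$. So $\beta$ is constant, hence zero. We can then remove the common function by subtracting multiples of degree vectors.

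Now all Hamilton paths of $C_v$ have the same $g$-cost. It follows that $g$ is constant on the edges inside $C_v$: for $m\ge3$ any two of them lie on a common Hamilton cycle of $C_v$, and deleting either leaves a Hamilton path. Subtracting a multiple of $\sum_{p\in C_v}\delta(p)$ makes this constant zero.

After doing this for all $v$, the resulting $\bar g$ is constant on the tight tours of $h$. Since $h$ defines a facet, we get

$$g=\gamma h^*+\sum_v\pi_v\,\delta(C_v).$$

Suppose $m_v\ge2$. Choose $a,b$ with $h_{ab}=h_{av}+h_{vb}$, and a block tour in which $C_a$ and $C_b$ are consecutive. Move one node of $C_v$ between these blocks. The tour stays tight and its $g$-cost changes by $2\pi_v$. Thus $\pi_v=0$, which proves the spanning claim.

It remains to count. For $C_v=\{p,p'\}$, the $\kappa_v$ vectors in (3) have disjoint supports and sum to $\delta(p)-\delta(p')$. Exchanging $p$ and $p'$ negates them. It fixes $h^*$, $\delta(p)+\delta(p')$, the other degree vectors, and the vectors (3) of the other nodes. So these vectors add exactly $\kappa_v-1$ dimensions. Finally, $h^*$ is not a combination of degree vectors, since it is not constant on all tours. Hence

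$$\dim\mathcal E=n^*+1+\sum_{v:\,m_v=2}(\kappa_v-1),$$

as required. □

So we must find a facet with a disconnected neighbor graph, and we use parity to do so. Suppose that the right hand side and all coefficients are integers, except that some but not all edges at $u$ have coefficient $\frac12$. Then a tight tour uses either zero or two of these edges, and $\Gamma_u$ is disconnected. The difficulty is to make such an inequality facet-defining.

## 3 Inequalities from Boolean Formulas

Throughout Sections 3 to 5 we fix a Boolean formula $\theta$ and an integer $d\ge1$. For the counterexample alone, one may take $\theta$ to be any unsatisfiable formula.

For $i=1,2$, let $A_i$ be the union of $d$ disjoint sets of size three, called *triples*. Let $B_i$ consist of three further elements, and put $P_i=A_i\cup B_i$. The sets $P_1$ and $P_2$ are disjoint, and their elements are called *ports*. A set $S$ of ports is *sufficient* if at least one of the following holds:

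(a) $|S\cap P_i|\ge3$ for some $i$.

(b) $S$ contains two ports of one triple.

(c) $\theta$ is satisfiable, and $S$ meets both $A_1$ and $A_2$.

The selector variables in the next proof are adapted from the work of Papadimitriou and Wolfe [10] on minimal unsatisfiability and the recognition of TSP facets.

**Theorem 2** *In time polynomial in $d$ and the size of $\theta$, one can construct a set $\Phi$ of clauses, consisting of one clause $K_p$ for each port $p$ and further clauses called ordinary, such that:*

*(i) A set $S$ is sufficient if and only if some assignment satisfies all clauses except possibly the $K_p$ with $p\in S$.*

*(ii) Each ordinary clause is the only false clause under some assignment.*

*(iii) Both literals of every variable occur in ordinary clauses.*

*Proof:* Use a variable $z_p$ for each port. The usual encoding of a circuit by clauses gives a formula $\psi=L_1\wedge\dots\wedge L_m$ with the following property: $S$ is sufficient exactly when $\psi$ has a satisfying assignment with $\{p:z_p=1\}=S$. Its other variables are those of $\theta$ and auxiliary ones. We may assume that $m\ge2$, that every variable occurs, and that no clause contains a variable twice.

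Take new variables $y_1,\dots,y_m$, and write $Y_j=\bigvee_{k\ne j}y_k$. The ordinary clauses are

$$L_j\vee Y_j,\qquad \bar y_j\vee\bar\ell\vee Y_j\quad(\ell\in L_j),\qquad \bar y_j\vee\bar y_k\quad(j<k).$$

Put $K_p=\bar z_p\vee y_1\vee\dots\vee y_m$.

Suppose that all ordinary clauses hold. The third kind allows at most one $y_j$ to be true, and the first two kinds rule out exactly one. So all $y_j$ are false and $\psi$ holds. Conversely, any such assignment satisfies the ordinary clauses, and falsifies $K_p$ exactly when $z_p=1$. Since supersets of sufficient sets are sufficient, (i) follows.

For (ii), let $y_j$ be the only true selector. Making all literals of $L_j$ false falsifies only $L_j\vee Y_j$. Making just its literal $\ell$ true falsifies only $\bar y_j\vee\bar\ell\vee Y_j$. If instead $y_j$ and $y_k$ are the only true selectors, then only $\bar y_j\vee\bar y_k$ is false. Statement (iii) is immediate. □

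We now build a graph called the *skeleton*. It has a *root* $r$. Each of its vertices is colored either by a clause or by the *root color*, which is the color of $r$.

For each variable $y$ of $\Phi$ there is a cycle $Z_y$ through $r$. These cycles are otherwise disjoint. Starting at $r$, the cycle $Z_y$ consists of six paths, called *segments*, labeled in turn

$$y,\ \bar y,\ y,\ \bar y,\ y,\ \bar y.$$

The five vertices other than $r$ where segments meet are *junctions*, and have the root color. A segment labeled $\ell$ has one inner vertex for each clause containing $\ell$, colored by that clause. Using Theorem 2(iii), we order the inner vertices so that both neighbors of $r$ on $Z_y$ are colored by ordinary clauses.

Each port $p$ is also a vertex of the skeleton. It has color $K_p$ and is joined to $r$ by a *pendant edge*. Note that the two ends of every skeleton edge have different colors.

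Next choose a *leader* for each color: $r$ for the root color, $p$ for $K_p$, and any vertex of the color otherwise. Join every other skeleton vertex to its leader by a *tie*. A tie consists of four paths of length two with new *middle vertices*, except that the tie of a junction has three such paths. Call the resulting graph $G$.

The vertices of $G$ are called *hubs*. Subdivide each edge of $G$ by a new node, called a *link*. Add two *special links* $u_1$ and $u_2$, where $u_i$ is adjacent to $r$ and to the three ports of $B_i$. This gives a bipartite graph $I$ between hubs and links. We regard each edge of $G$ as a path of length two in $I$.

The nodes of our TSP are the nodes of $I$. For a hub $v$, let $Q_v$ consist of $v$ and the links adjacent to it. We divide the edges of the complete graph into three kinds.

- An edge is *free* if both its ends lie in some $Q_v$.
- The edges $u_iq$ with $q\in Q_a\setminus Q_r$ and $a\in A_i$ are *half edges*. None of them is free.
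- All remaining edges are *full*.

Let $\omega_e$ be $0$, $\frac12$ or $1$ according as $e$ is free, half or full. Our inequality is

$$\omega x\ge1. \tag{5}$$

The passage between tours and closed trails used below is that of Harary and Nash-Williams [5] for line graphs. Obtaining facets from graphs that just fail to be Hamiltonian is an idea found in Grötschel [3] and in [10].

**Theorem 3** *A tour with no full edge has at least two half edges, so (5) is valid. If it has exactly two and $\theta$ is unsatisfiable, then they join the same $u_i$ to $Q_a$ and $Q_{a'}$, where $a$ and $a'$ are distinct ports of one triple.*

*Proof:* Label each free edge of the tour by a hub $v$ such that $Q_v$ contains both its ends. Label a half edge from $u_i$ to $Q_a$ by $a$. Every hub occurs as a label, namely on the two edges at that hub. The label can change only at a link, and each link is visited once.

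The successive labels therefore describe a closed trail through all hubs. It uses edges of $G$, and at most one extra edge for each $u_i$. An end of this extra edge lies in $B_i\cup\{r\}$, or is a port $a\in A_i$ such that the tour has a half edge from $u_i$ to $Q_a$. Let $S$ be the set of ports that are ends of extra edges.

The middle vertices have degree two, so the trail uses every edge of every tie. By parity, it uses both or neither of the skeleton edges at an inner vertex of a segment, and exactly one of those at a junction. On $Z_y$ it thus uses exactly the segments labeled $y$, or exactly those labeled $\bar y$. Declare the labels of the used segments true.

Let $K$ be a false clause, and consider the vertices of color $K$ together with their ties. The trail must join this set to the rest by at least two edges, and none of them lies on a cycle $Z_y$. Hence $K=K_p$ for a port $p$, and one of these edges is an extra edge. So $p\in S$.

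By Theorem 2(i), $S$ is sufficient. Since $|S\cap P_i|\le2$ for both $i$, condition (b) or (c) holds. Each of them requires two half edges, and (b) gives the last statement. □

To put (5) in TT form, let $N$ be the number of links and set

$$h=2\omega+\sum_{c\text{ a link}}\delta(c),\qquad h_0=2+2N. \tag{6}$$

We check (2). If $v$ is a link, then

$$h_{pv}+h_{vq}-h_{pq}=2(\omega_{pv}+\omega_{vq}-\omega_{pq})+2\ge0,$$

with equality when $p$ and $q$ are hubs adjacent to $v$.

If $v$ is a hub, we need $\omega_{pq}\le\omega_{pv}+\omega_{vq}$. This is clear when the right side is at least 1. If the right side is 0, then $p,q\in Q_v$ and equality holds; every hub has such a pair. If it is $\frac12$, then up to symmetry $p=u_i$, $v\in A_i$ and $q\in Q_v$, so $\omega_{pq}\le\frac12$.

Thus $hx\ge h_0$ is in TT form. Any two hubs are joined by a full edge, so all coefficients lie in $\{1,2,3,4\}$. In particular, the inequality is simple.

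## 4 Tight Tours

Let $F$ be a set of edges of $I$, and let $X$ be a set of half or full edges, called *jumps*. A link that meets no edge of $F\cup X$ is *idle*. We call $(F,X)$ a *scheme* if, in the graph $F\cup X$:

(i) Every hub has even degree and meets at most one jump.

(ii) Every link has degree 0 or 2.

(iii) All nodes except the idle links lie in one component.

**Theorem 4** *For every scheme $(F,X)$ there is a tour whose non-free edges are exactly those of $X$.*

*Proof:* Take an Euler tour of $F\cup X$. At each hub $v$ keep one passage, choosing the one that uses a jump if there is one. Every other passage has the form $e\,v\,e'$ with links $e,e'\in Q_v$. Replace it by the free edge $ee'$. This gives a cycle through all nodes except the idle links.

Now treat the idle links in turn. For an idle link $c$, choose any hub $v$ adjacent to it. At least one edge of the current cycle at $v$ lies inside $Q_v$. Insert $c$ into that edge. Both new edges are free. □

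We will later use the freedom in this proof: the choice of the Euler tour, of the passage kept at a hub with no jump, and of the places where idle links are inserted.

For an assignment $\xi$, let $F(\xi)$ consist of the edges of $I$ on all ties and on all segments with a true label. All degrees in $F(\xi)$ are even. This is immediate for nodes other than $r$, and then follows for $r$. We obtain schemes by changing $F(\xi)$ along a path.

A *route* is a path $R$ in $I$ with the following properties:

(R1) A middle vertex occurs in $R$ only as an end. A special link occurs only as the first node, and is then followed by $r$.

(R2) On each cycle $Z_y$, some two cyclically consecutive segments have no edge in $R$.

(R3) The two ends of $R$ are joined by a full edge.

**Theorem 5** *Let $R$ be a route containing a whole skeleton edge $f$, and let $K$ be a clause that colors an end of $f$. If $K=K_p$ with $p\in P_i$, assume that $u_i$ is not on $R$. Then there is a scheme whose only jump joins the ends of $R$. If $K$ is ordinary, one may take $F=F(\xi)\,\triangle\,R$, where $\xi$ falsifies only $K$.*

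*Proof:* First let $K$ be ordinary, and take $F$ as stated. The path $R$ and the jump form a cycle, so all degrees in $F\cup X$ are even. No link has degree more than 3, so every link has degree 0 or 2.

By (R1), $R$ uses edges of at most two tie paths. So every tie keeps a whole path, and the hubs of each color are connected to one another. A tie path is affected only if an end of $R$ is one of its three inner nodes. By (R3), both ends cannot be inner nodes of the same tie path. So every middle vertex stays attached to the skeleton on at least one side.

By (R2), every cycle $Z_y$ has a whole true segment in $F$. Hence the color of each true clause is connected to $r$. Since $K$ is false, $f$ is not in $F(\xi)$, and so $f$ is in $F$. It connects the color $K$ to a different color, and thus to $r$. Every link that is not idle is adjacent to a hub. So we have a scheme.

Now let $K=K_p$ with $p\in P_i$. Choose distinct $b,b'\in B_i\setminus\{p\}$. By (a), some assignment $\xi$ satisfies all clauses except possibly $K_p$, $K_b$ and $K_{b'}$. Let $C$ be the cycle of $I$ formed by the pendant edges $rb$, $rb'$ and the path $b\,u_i\,b'$. Put

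$$F=F(\xi)\,\triangle\,R\,\triangle\,C.$$

The arguments for the degrees, the ties and the true clauses are unchanged.

The part of $R$ in the subdivided skeleton is a path. If it shared edges with both $rb$ and $rb'$, it would lie in their union, and so could not contain $f$. So one of these two pendant edges lies wholly in $F$. Together with $b\,u_i\,b'$, it connects $b$ and $b'$ to $r$. Finally, if $K_p$ is false, then $f$ connects its color as before. □

**Theorem 6** *The tight tours of (5) include the following.*

*(i) For each full edge, a tour containing it.*

*(ii) For distinct ports $a,a'$ of a triple in $A_i$, and any $q\in Q_a\setminus Q_r$ and $q'\in Q_{a'}\setminus Q_r$, a tour containing $q\,u_i\,q'$.*

*(iii) If $\theta$ is satisfiable, for any $a\in A_1$ and $a'\in A_2$, a tour containing $au_1$ and $a'u_2$.*

*Proof:* We first note that any two nodes of the subdivided skeleton are joined in it by a path satisfying (R2). If they lie on one cycle, set aside a segment containing each. The remaining segments, at least four in number, form at most two runs. So two of them are consecutive, and we take the arc that avoids these two. In all other cases we join each node to $r$, in this way or along a pendant edge.

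(i) Let $st$ be a full edge, and suppose first that neither end is special. We assign to each end a *site* in the subdivided skeleton. A node of the subdivided skeleton is its own site. The site of a link on a tie is the skeleton hub adjacent to it. The site of a middle vertex may be either end of its tie.

The sites can be chosen so that no $Q_v$ contains both. If neither $s$ nor $t$ is a middle vertex, this is automatic, since a set $Q_v$ that contains a site also contains the corresponding end. If $s$ is a middle vertex of a tie between $v$ and $w$, fix a site for $t$ first. It cannot lie in both $Q_v$ and $Q_w$, because $v$ and $w$ have the same color and so are not adjacent in the skeleton. Hence $v$ or $w$ will serve as the site of $s$.

Join the sites by a path satisfying (R2), and extend it along the ties to $s$ and $t$. This is a route. It contains a whole skeleton edge, since no $Q_v$ contains both sites. Theorems 5 and 4 give the tour.

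Next let $s=u_i$. Then $t$ lies neither in $Q_r$ nor in any $Q_p$ with $p\in P_i$. If $t$ is a middle vertex, take as its site the end of its tie that is not the leader. Form a route from $u_i$ through $r$ and the site to $t$. There are two possibilities.

- The site lies on a cycle $Z_y$ and outside $Q_r$. Then the route contains a whole edge of $Z_y$ at $r$, whose other end is colored by an ordinary clause.
- The site is a port $p\in P_{3-i}$. Then the route contains the pendant edge $rp$.

Theorem 5 applies in both cases.

(ii) By (b), some $\xi$ satisfies all clauses except possibly $K_a$ and $K_{a'}$. Let $R$ be the path of $I$ from $q$ through $a$, the pendant edges $ar$ and $ra'$, and $a'$ to $q'$. Here $q=a$ and $q'=a'$ are allowed. Take $F=F(\xi)\,\triangle\,R$, with the jumps $qu_i$ and $u_iq'$. The degrees and the ties are as in Theorem 5, and the two pendant edges connect the colors $K_a$ and $K_{a'}$ to $r$. So this is a scheme.

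(iii) By (c), some $\xi$ satisfies all clauses except possibly $K_a$ and $K_{a'}$. Add to $F(\xi)$ the pendant edges $ra$, $ra'$ and the edges $ru_1$, $ru_2$. With the jumps $au_1$ and $a'u_2$, this is a scheme. □

## 5 Facets That Do Not Lift

**Theorem 7** *Inequality (5) defines a nontrivial facet.*

*Proof:* Let $g$ be constant on the tight tours. We will show that on the free edges, $g$ agrees with a combination of degree vectors.

Let $c$ be a link and $v$ a skeleton hub adjacent to it. We claim that there is a scheme in which $c$, $u_1$ and $u_2$ are idle, and whose only jump joins two hubs other than $v$. In each case we apply Theorem 5 with an ordinary clause.

- Suppose $c$ lies on a segment labeled $\ell$. Choose an ordinary clause $K$ containing $\ell$. Let $R$ be a skeleton edge at the vertex of color $K$ on another segment labeled $\ell$. Since $K$ is false, $\ell$ is false and $c$ is idle. Segments with the same label are disjoint, so $v$ is not an end of $R$.
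- Otherwise, choose a hub $w$ next to $r$ on a cycle $Z_y$, where $Z_y$ avoids $v$ if $v\ne r$. If $c$ lies on a tie, let $R$ run from the middle vertex next to $c$, through $c$, $v$ and $r$, to $w$. If $c$ is special or lies on a pendant edge, let $R$ run from a middle vertex of a tie at $r$, through $r$, to $w$. Take $f=rw$.

This proves the claim. In such a scheme, every link of $Q_v$ is either idle or joined to $v$.

For distinct links $e,e'\in Q_v$, put

$$\tau(e,e')=g_{ev}+g_{ve'}-g_{ee'}.$$

Take the scheme of the claim. In Theorem 4, keep a passage $e\,v\,e'$ at $v$. Insert all idle links, apart from those displayed below, at hubs other than $v$. Comparing the two tight tours that contain

$$e\,c\,v\,e'\qquad\text{and}\qquad e\,v\,c\,e' \tag{7}$$

gives $\tau(c,e)=\tau(c,e')$. If $c'\in Q_v$ is another idle link, comparing

$$e\,c\,v\,c'\,e'\qquad\text{and}\qquad e\,v\,c\,c'\,e' \tag{8}$$

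gives $\tau(c,e)=\tau(c,c')$.

Cut the Euler tour at all its passages through $v$. The resulting closed trails can be reordered and reversed at will. So any two links next to $v$ on different trails form a passage of some Euler tour. If there is only one trail, its two links next to $v$ form a passage. In either case the possible passages connect all links joined to $v$.

It follows that $\tau(c,\cdot)$ is constant. This holds for every link $c\in Q_v$, and $\tau$ is symmetric, so $\tau$ has a single value $\tau_v$ on $Q_v$. The same is trivially true when $v$ is a middle vertex, since $Q_v$ then has just two links.

For each hub $v$, put $\pi^v_v=\tau_v/2$, and put $\pi^v_e=g_{ev}-\tau_v/2$ for the links $e\in Q_v$. Then

$$g_{pq}=\pi^v_p+\pi^v_q\qquad\text{for all distinct }p,q\in Q_v.$$

By the claim, every link $c$ is idle in some scheme with a single full jump. Inserting $c$ last, at an adjacent hub $v$, adds $2\pi^v_c$ to the $g$-cost. So $\pi^v_c$ does not depend on $v$. After subtracting a combination of degree vectors, we may therefore assume that $g$ vanishes on all free edges.

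Let $\gamma$ now be the value of $g$ on the tight tours. By Theorem 6(i), $g_e=\gamma$ for every full edge $e$. By Theorem 6(ii), $g_{u_iq}+g_{u_iq'}=\gamma$ whenever the two half edges lead to distinct ports of one triple. Since a triple has three ports, every half edge has value $\gamma/2$. Thus $g=\gamma\omega$.

Finally, for any edge $e$, some tour avoids $e$ and has two edges joining pairs of hubs. Such a tour is not tight. So (5) is not an equation, and is not equivalent to $x_e\ge0$. □

We can now prove the main result.

**Theorem 8** *Given a Boolean formula $\theta$ and an integer $d\ge1$, one can construct, in time polynomial in $d$ and the size of $\theta$, an inequality $hx\ge h_0$ and a node $u$ such that:*

*(i) The inequality is simple, is in TT form, has coefficients in $\{1,2,3,4\}$, and defines a nontrivial facet of the TSP polytope.*

*(ii) If $\theta$ is unsatisfiable, doubling $u$ gives a face whose dimension is exactly $d$ less than that of a facet.*

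*(iii) If $\theta$ is satisfiable, doubling $u$ gives a facet.*

*In particular, a 0 node-lifting of a simple facet-defining inequality need not be facet-defining.*

*Proof:* Take inequality (6) and $u=u_1$. Statement (i) follows from Section 3 and Theorem 7. By Theorem 1, it remains to count the components of $\Gamma_u$.

Let $W_0$ be the set of nodes joined to $u$ by a free or full edge. For the $j$-th triple of $A_1$, let $W_j$ be the union of the sets $Q_a\setminus Q_r$ over its three ports. Then $W_0,W_1,\dots,W_d$ partition the nodes of $\Gamma_u$. By Theorem 6(ii), each of $W_1,\dots,W_d$ is connected in $\Gamma_u$.

The set $W_0$ is connected too. For $v\in B_1\cup\{r\}$, the tours (7) and (8) with $c=u$ show that $v$ is adjacent in $\Gamma_u$ to every other node of $Q_v\setminus\{u\}$. For $b\in B_1$, the sets $Q_b$ and $Q_r$ share the link on the pendant edge $rb$. So all free neighbors of $u$ lie in one component. If $ut$ is full, then in the tour of Theorem 6(i) the other edge at $u$ is free. So $t$ lies in this component as well.

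Suppose $\theta$ is unsatisfiable. A tight tour with a half edge has exactly two half edges and no full edge. By Theorem 3, if one of them joins $u$ to $W_j$, then so does the other. Hence $\kappa_u=d+1$.

Suppose $\theta$ is satisfiable. In the tour of Theorem 6(iii), the node $u$ lies between $a$ and a free neighbor. This joins every $W_j$ to $W_0$, so $\kappa_u=1$. □

By Theorem 1, the failure in (ii) disappears when a second copy of $u$ is added. So the inequality is a facet with one node in place of $u$, is not a facet with two, and is a facet again with three or more.

**Theorem 9** *The following problem is NP-complete, under the promise stated. Given a node $u$ and a simple inequality in TT form that is promised to define a nontrivial facet, decide whether doubling $u$ gives a facet. This holds even for coefficients in $\{1,2,3,4\}$.*

*Proof:* By Theorem 1, the answer is yes exactly when $\Gamma_u$ is connected. This is certified by $n-2$ tight tours, one for each edge of a spanning tree of $\Gamma_u$. Theorem 8 with $d=1$ is a reduction from satisfiability whose output always meets the promise. □

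## 6 Simultaneous and Sequential Lifting

We recall two notions from [2]. Let $cx\ge c_0$ be a valid inequality in TT form. A *simultaneous triangular lifting* extends $c$ to several new nodes at once, so that all triangle inequalities hold and $c_0$ remains the best right hand side. A *sequential lifting* adds the new nodes one at a time. At each step, the coefficients at the new node form an extreme point of

$$\{\lambda\ge0:\ \lambda_v+\lambda_w\ge c_{vw}\ \text{ for all distinct current nodes }v,w\}. \tag{9}$$

Carr asks whether the first procedure ever produces an inequality that the second does not.

Take ten nodes $s_1,\dots,s_5,t_1,\dots,t_5$. Give coefficient 2 to the edges $s_is_j$ and $t_it_j$. Give the edge $s_it_j$ coefficient 1 if $i=j$ or $i,j\le3$, and coefficient 3 otherwise. We call the five edges $s_it_i$ *rungs*.

A tour has at most seven edges of cost 1, so it costs at least 13. It has an even number of edges $s_it_j$, so its cost is even. Hence

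$$cx\ge14 \tag{10}$$

is valid. This is a three-tooth comb in which one tooth has been replaced by $K_{3,3}$, as in the chain inequalities of Padberg and Hong [9].

Now add nodes $p_1,p_2,p_3$ at the midpoints of the first three rungs. With the convention $c_{vv}=0$, let $\bar c$ extend $c$ by

$$\bar c_{p_iv}=\tfrac12(c_{s_iv}+c_{t_iv})\ \text{ for old nodes }v,\qquad \bar c_{p_ip_j}=1. \tag{11}$$

Extensions of the metric of $K_{3,3}$ that are not averages of node copyings are known from Karzanov's work [6] on 0-extensions. What we add is that this one yields a TSP facet.

**Theorem 10** *Inequality (10) defines a facet of $\mathrm{STSP}(10)$, and $\bar cx\ge14$ defines a facet of $\mathrm{STSP}(13)$. The second is a simultaneous triangular lifting of the first, but is not a sequential lifting of it.*

*Proof:* Two edges of cost 1 with a common end have their other ends at cost 2. So $c$ satisfies the triangle inequalities. Tight triangles at all nodes are given by $t_1\,s_1\,t_2$, by $t_4\,s_4\,s_5$ and by their symmetric images. Thus (10) is in TT form.

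On the old nodes together with $p_i$ and $p_j$, the vector $\bar c$ is the average of two 0 node-liftings. In one, $(p_i,p_j)$ are copies of $(s_i,t_j)$. In the other, they are copies of $(t_i,s_j)$. The only remaining triangle is $p_1p_2p_3$, which is equilateral. So $\bar c$ satisfies all triangle inequalities, and $\bar cx\ge14$ is valid.

Whichever $p_i$ is added first, (11) makes its coefficients the midpoint of two distinct points of (9). So the lifting is not sequential.

We next show that (10) is a facet. Let $\mathcal F$ consist of the following tours and their images under permuting $1,2,3$, exchanging $4,5$, and exchanging $s,t$:

$$\begin{array}{ll}
\text{(I)}& t_i\,s_i\,s_j\,t_j\,t_k\,s_k\,s_l\,t_l\,t_m\,s_m,\quad\text{where }\{i,j,k,l,m\}=\{1,\dots,5\}\text{ and }i,m\le3;\\[2pt]
\text{(II)}& s_1t_1s_2t_2s_3t_3\,t_5s_5s_4t_4\quad\text{and}\quad s_1t_1s_2t_2s_3t_3\,t_4s_4t_5s_5;\\[2pt]
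\text{(III)}& s_1t_1s_2t_2s_3t_3\,t_4t_5s_5s_4\quad\text{and}\quad s_1t_2s_2t_3s_3t_1\,t_5s_5s_4t_4.
\end{array}$$

All of them cost 14. Those of types I and II contain all five rungs, and those of type III omit exactly one.

Let $g$ be constant on $\mathcal F$. By subtracting a combination of degree vectors, we make $g$ zero on $s_3s_4$, $s_4s_5$, $s_3s_5$, $s_1s_3$, $s_2s_3$, and on the five corresponding edges between $t$-nodes.

Type I with $(i,m)=(1,2)$ shows that $g_{s_1s_j}+g_{t_lt_2}$ is the same for all distinct $j,l\in\{3,4,5\}$. So both terms are always zero. The case $(i,m)=(2,1)$ likewise gives $g_{s_2s_j}=g_{t_lt_1}=0$. Comparing the orders $(1,2,4,5,3)$ and $(1,4,2,5,3)$ then gives $g_{s_1s_2}=0$, and symmetrically $g_{t_1t_2}=0$. Thus $g$ vanishes on all edges of cost 2.

By type I, the six edges of cost 1 that are not rungs have a common value $-\gamma$. By type II, each edge of cost 3 then has value $\gamma$. So the vector with entries $g_e-\gamma(c_e-2)$ is supported on the rungs. It is constant on $\mathcal F$, so by type III it is zero. Hence every vector constant on $\mathcal F$ is a combination of $c$ and degree vectors.

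Now let $g$ be constant on the tight tours of $\bar cx\ge14$. The node $p_i$ can be inserted at no cost into any of the edges

$$s_it_i,\qquad s_is_j,\ t_it_j\quad(j\le3,\ j\ne i),\qquad s_it_k,\ t_is_k\quad(k=4,5).$$

These edges form a spanning tree $D_i$ on the old nodes. Each of them lies in a tour of type I or II. In that tour we may put $p_i$ either on this edge or on its rung, with the other two new nodes on their rungs. Hence $g_{vp_i}+g_{p_iw}-g_{vw}$ has the same value for all $vw\in D_i$. Subtracting a multiple of $\delta(p_i)$ makes this value zero.

Every tour of $\mathcal F$ extends to a tight tour by such insertions into three different edges. For the second tour in (III), insert $p_1$ into $t_4s_1$. So the restriction of $g$ to the old edges is constant on $\mathcal F$. By subtracting a combination of $\bar c$ and the degree vectors of the old nodes, we make this restriction zero. The insertion values remain zero, so

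$$g_{vp_i}+g_{p_iw}=0\qquad\text{for all }vw\in D_i.$$

Put $\beta_i=g_{p_is_i}=-g_{p_it_i}$. Since $D_i$ is connected, $g_{p_iv}=\pm\beta_i$ for every old node $v$.

Finally, for distinct $i,j\le3$, take a tour of type I containing $s_is_j$. Replace this edge by $s_i\,p_i\,p_j\,s_j$, and put the third new node on its rung. The result is tight. The same is true with $t$ in place of $s$. Therefore

$$g_{p_ip_j}+\beta_i+\beta_j=0=g_{p_ip_j}-\beta_i-\beta_j .$$

So $g_{p_ip_j}=0$ and $\beta_i+\beta_j=0$ for all three pairs. This forces every $\beta_i$ to be zero, and $g=0$.

Each of the two inequalities has tours of cost more than 14. Hence both define facets. □

## 7 Conclusion

The facets of the symmetric TSP polytope are not closed under 0 node-lifting, and the loss of dimension is unbounded. For nontrivial facets, Theorem 1 locates the failure exactly: it occurs only at nodes that are replaced by precisely two nodes and have a disconnected neighbor graph. In particular, a nontrivial facet of a shrunk graph, written in TT form, always lifts to a facet of the original graph if no shrunk set has exactly two nodes.

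Our counterexamples are large. The smallest $n$ for which $\mathrm{STSP}(n)$ has a nontrivial facet that does not lift remains to be found.

Theorem 10 shows that the linear program of [2] for a fixed inequality ranges over facets that sequential lifting of that inequality misses. We do not know whether one inequality can have infinitely many simple facets among its triangular liftings.

## References

[1] E. Balas and M. Fischetti (1993). A lifting procedure for the asymmetric traveling salesman polytope and a large new class of facets. *Mathematical Programming* **58**, 325–352.

[2] R. Carr. Separation and lifting of TSP inequalities. Manuscript, Carnegie Mellon University.

[3] M. Grötschel (1980). On the monotone symmetric travelling salesman problem: hypohamiltonian/hypotraceable graphs and facets. *Mathematics of Operations Research* **5**, 285–292.

[4] M. Grötschel and M. W. Padberg (1979). On the symmetric travelling salesman problem I: inequalities; II: lifting theorems and facets. *Mathematical Programming* **16**, 265–280 and 281–302.

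[5] F. Harary and C. St. J. A. Nash-Williams (1965). On Eulerian and Hamiltonian graphs and line graphs. *Canadian Mathematical Bulletin* **8**, 701–709.

[6] A. V. Karzanov (1998). Minimum 0-extensions of graph metrics. *European Journal of Combinatorics* **19**, 71–101.

[7] D. Naddef and G. Rinaldi (1993). The graphical relaxation: a new framework for the symmetric traveling salesman polytope. *Mathematical Programming* **58**, 53–88.

[8] M. Oswald, G. Reinelt and D. O. Theis (2005). Not every GTSP facet induces an STSP facet. *IPCO 2005*, Lecture Notes in Computer Science **3509**.

[9] M. W. Padberg and S. Hong (1980). On the symmetric travelling salesman problem: a computational study. *Mathematical Programming Study* **12**, 78–107.

[10] C. H. Papadimitriou and D. Wolfe (1988). The complexity of facets resolved. *Journal of Computer and System Sciences* **37**, 2–13.

[11] M. Queyranne and Y. Wang (1993). Hamiltonian path and symmetric travelling salesman polytopes. *Mathematical Programming* **58**, 89–110.
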